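# A short convergence proof for the method of moving asymptotes with line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Zillober (1993) combined the method of moving asymptotes with a line search on an augmented Lagrange function and proved that every accumulation point of the iterates is stationary. He assumed solvable subproblems with linearly independent active gradients, a continuous choice of asymptotes, correct identification of the active constraints, and a bounded ratio of dual to primal steps. We give a short, self-contained proof of this theorem from one descent inequality. The assumption on identifying the active constraints is not needed. If the bound on the ratio is dropped as well, every accumulation point of the primal iterates is still stationary.

## 1 Introduction

The method of moving asymptotes (MMA) of Svanberg (1987) is a standard tool of structural optimization. It treats the problem

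$$\min f(x)\quad\text{s.t.}\quad h_j(x)\le 0,\quad j=1,\dots,m, \tag{1}$$

through a sequence of convex separable models. Here $m=M+2n$, and the last $2n$ constraints describe a compact box $X=\{x\in\mathbb R^n : \underline x\le x\le\bar x\}$. All functions are continuously differentiable on $X$. We call $(x,u)$ a *stationary pair*, and $x$ a *stationary point*, if

$$\nabla f(x)+\sum_j u_j\nabla h_j(x)=0,\qquad h(x)\le0,\qquad u\ge0,\qquad u^Th(x)=0 .$$

Inequalities and maxima of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm.

Plain MMA can cycle. Zillober (1993) added a line search, named the result sequential convex programming (SCP), and proved global convergence in his Theorem 3.11. Most of that proof serves to bound a penalty parameter. For long steps it distinguishes feasible, slightly infeasible and strongly infeasible iterates. For short steps it uses Taylor expansions with third-order remainders and a hypothesis on active sets. A further argument joins the two regimes, and the conclusion relies on perturbation theory for the subproblem.

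We replace this analysis by one inequality, Lemma 3.4, which follows from convexity and holds at every iterate. The algorithm is unchanged, no hypothesis is added, and no lemma of the original paper is assumed.

Section 2 describes the subproblem and reviews earlier work. Section 3 states the algorithm and its hypotheses, proves the theorem, and then shows what remains true without the bound on the dual steps.

## 2 The MMA subproblem

Fix an expansion point $x\in X$ and finite asymptotes $L<x<U$. Put $\Omega=\{z : L<z<U\}$. The parameters $\epsilon>0$ and $\omega\in(0,1)$ are fixed throughout.

*Definition 2.1.* For $g\in\{f,h_1,\dots,h_M\}$ let $P_i=U_i$ if $\partial_ig(x)\ge0$, and $P_i=L_i$ otherwise. For $z\in\Omega$ let $q_i=(P_i-x_i)/(P_i-z_i)>0$. Each function uses its own $P_i$ and $q_i$ in the approximations

$$\tilde h_j(z)=h_j(x)+\sum_i q_i\,\partial_ih_j(x)(z_i-x_i),\qquad j\le M,$$

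$$\tilde f(z)=f(x)+\sum_i q_i\,\partial_if(x)(z_i-x_i)+\epsilon\sum_i\frac{(z_i-x_i)^2}{|P_i-z_i|}.$$

For $j>M$, the box constraint $z_i-\bar x_i$ or $\underline x_i-z_i$ is tightened by a move limit, so that $\tilde h_j(z)$ is, respectively,

$$z_i-\min\{\bar x_i,\;x_i+\omega(U_i-x_i)\}\qquad\text{or}\qquad\max\{\underline x_i,\;x_i-\omega(x_i-L_i)\}-z_i .$$

*Definition 2.2.* The subproblem $SP(x)$ is to minimize $\tilde f(z)$ subject to $\tilde h_j(z)\le0$, $j=1,\dots,m$.

These are Definitions 2.1–2.3 of Zillober (1993) in compact notation. The feasible set of $SP(x)$ is a compact subset of $X\cap\Omega$.

*Lemma 2.3.* Let $a>0$ be a lower bound for all the distances $U_i-x_i$ and $x_i-L_i$, and put

$$\xi=2\epsilon\min_i\frac{\min\{U_i-x_i,\;x_i-L_i\}^2}{(U_i-L_i)^3}. \tag{2}$$

- (a) On $\Omega$, each $\tilde h_j$ is convex and $\nabla^2\tilde f\succeq\xi I$. Moreover $\nabla\tilde f(x)=\nabla f(x)$ and $\nabla\tilde h_j(x)=\nabla h_j(x)$.
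- (b) $h_j(x)\le\tilde h_j(x)\le\max\{h_j(x),-\omega a\}$ for all $j$.
- (c) $\tilde h_j(z)$ is jointly continuous in $(x,L,U,z)$.
- (d) If $(y,v)$ is a stationary pair of $SP(x)$, then $\nabla\tilde f(y)^T(y-z)\le v^T\tilde h(z)$ for all $z\in\Omega$.

*Proof.* For $j>M$, the claims in (a)–(c) can be read off the definition. For $f$ and for $j\le M$, differentiation gives

$$\partial_i\tilde h_j(z)=q_i^2\,\partial_ih_j(x),\qquad \partial_i\tilde f(z)=q_i^2\,\partial_if(x)\pm\epsilon(q_i^2-1), \tag{3}$$

with the plus sign when $P_i=U_i$. So the Hessian of $\tilde f$ is diagonal, with entries

$$2\,(|\partial_if(x)|+\epsilon)\,\frac{(P_i-x_i)^2}{|P_i-z_i|^3}\ge\xi .$$

The same formula without $\epsilon$ shows that $\tilde h_j$ is convex. At $z=x$ we have $q_i=1$ and $\tilde h_j(x)=h_j(x)$. This proves (a) and (b). Part (c) holds because $P_i$ switches only where the coefficient $\partial_ih_j(x)$ vanishes. For (d), stationarity, convexity and complementarity give

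$$\nabla\tilde f(y)^T(y-z)=\sum_jv_j\nabla\tilde h_j(y)^T(z-y)\le v^T\big(\tilde h(z)-\tilde h(y)\big)=v^T\tilde h(z).\qquad\square$$

*Definition 2.4.* The choice of asymptotes is *continuous* if, whenever a sequence of expansion points converges to some $x^*$, their asymptotes converge to the asymptotes $L^*<x^*<U^*$ that define $SP(x^*)$.

The convergence theory of SCP was extended by Zillober (2001), and to a strictly feasible variant by Lehmann (2011). We know of no comparably short proof in this later work, although our detailed comparison is with the 1993 paper only. Svanberg (2002) obtains global convergence from conservative approximations and feasible iterates. That is a different algorithm, and his theorem does not cover SCP.

The closest model for our argument is the analysis of sequential quadratic programming with the same merit function by Schittkowski (1981, 1983); see also Gill *et al.* (1992). The idea of completing a square in the descent estimate comes from that analysis, and it also appears inside Zillober's local estimate. Our point is that Lemma 2.3(b,d) makes this estimate global and free of remainder terms, despite the curved constraints and the move limits. Bounding multipliers by means of a Slater point is classical, as is our treatment of the step size rule of Armijo (1966).

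## 3 Sequential convex programming

*Definition 3.1.* For $r>0$ put

$$p=\max\{u+rh(x),0\},\qquad \hat h=\max\{h(x),-u/r\}.$$

The augmented Lagrange function of (1) is

$$\Phi_r(x,u)=f(x)+\frac{\|p\|^2-\|u\|^2}{2r}.$$

This function is continuously differentiable, and

$$\nabla_x\Phi_r=\nabla f(x)+\sum_jp_j\nabla h_j(x),\qquad\nabla_u\Phi_r=\hat h,\qquad p=u+r\hat h,\qquad p^Th(x)=p^T\hat h. \tag{4}$$

The last identity holds because $p_j=0$ whenever $\hat h_j\ne h_j(x)$.

Zillober's SCP algorithm is as follows. We write $(y^k,v^k)$ for his $(y^{k+1},v^{k+1})$ and reverse the sign of his search direction.

- **Step 0.** Choose $x^0\in X$, $u^0\ge0$, $c,\psi\in(0,1)$ and $r>0$. Set $k=0$.
- **Step 1.** Choose asymptotes at $x^k$, and let $\xi^k$ be given by (2). Compute the solution $y^k$ of $SP(x^k)$ and its multiplier vector $v^k$. Put $d^k=y^k-x^k$, $w^k=v^k-u^k$ and $s^k=(d^k,w^k)$.
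- **Step 2.** If $d^k=0$, stop.
- **Step 3.** Write $D_r^k=-\nabla\Phi_r(x^k,u^k)^Ts^k$. While $D_r^k<\xi^k\|d^k\|^2/8$, replace $r$ by $10r$. Denote the final value of $D^k_r$ by $D^k$.
- **Step 4.** Let $\sigma^k$ be the largest $t\in\{1,\psi,\psi^2,\dots\}$ with
$$\Phi_r\big((x^k,u^k)+ts^k\big)\le\Phi_r(x^k,u^k)-c\,tD^k .$$
Set $(x^{k+1},u^{k+1})=(x^k,u^k)+\sigma^ks^k$, increase $k$ by one, and go to Step 1.

The threshold in Step 3 equals his $\eta^k(\delta^k)^2/4$. We use the following hypotheses.

- **(A1)** The subproblems are solvable. The gradients of the active constraints are linearly independent at the solution of each $SP(x^k)$, and at the solution of $SP(x^*)$ for each accumulation point $x^*$ of $(x^k)$.
- **(A2)** The choice of asymptotes is continuous.
- **(B)** There is an $\alpha$ such that $\|w^k\|^2\le\alpha\|d^k\|^2$ for every $k$ at which $x^k$ is not stationary.

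Conditions (A1) and (A2) are the hypotheses of Zillober's Theorem 3.8, and (B) is condition (b) of his Theorem 3.9. His main theorem also requires that $h_j(x^k)\ge-u_j^k/r$ hold exactly for the constraints active at $y^k$. We do not assume this.

The next three lemmas assume only (A1) and (A2). We write $\tilde f^k$ and $\tilde h^k$ for the functions in $SP(x^k)$.

*Lemma 3.2.* There are constants $a,\underline\xi,u_{\max}>0$ such that, in every iteration reached,

- $U_i^k-x_i^k\ge a$ and $x_i^k-L_i^k\ge a$ for all $i$, and $\xi^k\ge\underline\xi$;
- $(x^k,u^k)$ and $(y^k,v^k)$ lie in the compact convex set $K=X\times[0,u_{\max}]^m$.

*Proof.* Each new iterate is a convex combination of $(x^k,u^k)$ and $(y^k,v^k)$, where $y^k\in X$ and $v^k\ge0$. So for the second claim it suffices to bound $(v^k)$. Both claims are trivial if there are only finitely many iterations.

By compactness of $X$ and (A2), every subsequence has a further subsequence along which the distances to the asymptotes have finite positive limits. These distances are therefore bounded away from $0$ and $\infty$, which gives $a$ and $\underline\xi$.

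Suppose that $\|v^k\|\to\infty$ along a subsequence. We may assume that $x^k\to x^*$ along it. Let $y^*$ solve $SP(x^*)$, whose constraints we denote by $\tilde h^*$. (This problem is feasible, since by Lemma 2.3(c) any accumulation point of the corresponding $y^k$ satisfies its constraints.) By (A1) there is a vector $e$ with $\nabla\tilde h_j^*(y^*)^Te=-1$ for all active $j$. For small $t>0$, the point $z=y^*+te$ thus satisfies $L^*<z<U^*$ and $\tilde h^*(z)<0$.

By (A2) and Lemma 2.3(c), there is a $\gamma>0$ such that $L^k<z<U^k$ and $\tilde h_j^k(z)\le-\gamma$ for all $j$ and all large $k$ in the subsequence. Lemma 2.3(d) gives

$$\gamma\sum_jv_j^k\le\nabla\tilde f^k(y^k)^T(z-y^k).$$

The move limits imply $q_i\le1/(1-\omega)$ at $y^k$. By (3) the right-hand side is bounded, a contradiction. $\square$

*Lemma 3.3.* If $x^k\to x^*$, $v^k\to v^*$ and $d^k\to0$ along a subsequence, then $(x^*,v^*)$ is a stationary pair of (1). Further, $d^k=0$ if and only if $x^k$ is stationary, and in that case $(x^k,v^k)$ is a stationary pair.

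*Proof.* Since $|P_i-x_i^k|\ge a$, every $q_i$ evaluated at $y^k$ tends to $1$ along the subsequence. Definition 2.1 and (3) give

$$\nabla\tilde f^k(y^k)\to\nabla f(x^*),\qquad\nabla\tilde h_j^k(y^k)\to\nabla h_j(x^*),\qquad\tilde h_j^k(y^k)-\tilde h_j^k(x^k)\to0 .$$

Hence $\nabla f(x^*)+\sum_jv_j^*\nabla h_j(x^*)=0$, and clearly $v^*\ge0$. The left inequality in Lemma 2.3(b) gives $h(x^*)\le0$. If $h_j(x^*)<0$, the right inequality gives $\tilde h_j^k(y^k)<0$ for large $k$, so $v_j^*=0$.

If $d^k=0$, apply this argument to the constant sequence. Conversely, if $(x^k,\lambda)$ is a stationary pair of (1), then by Lemma 2.3(a,b) it is one of the strictly convex problem $SP(x^k)$. Thus $y^k=x^k$. $\square$

The following inequality replaces Theorems 3.8 and 3.9 and Corollary 3.10 of Zillober (1993).

*Lemma 3.4.* Let $r\ge r_0:=u_{\max}/(\omega a)$, and let $\hat h$ be evaluated at $(x^k,u^k)$. Then

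$$D_r^k\;\ge\;\xi^k\|d^k\|^2+r\|\hat h\|^2-2\hat h^Tw^k\;\ge\;\xi^k\|d^k\|^2-\frac{\|w^k\|^2}{r}. \tag{5}$$

*Proof.* We omit the index $k$. Since $-\omega a\le-u_j/r$, Lemma 2.3(b) gives $\tilde h(x)\le\hat h$. Strong convexity of $\tilde f$ and Lemma 2.3(d) with $z=x$ then give

$$-\nabla f(x)^Td\;\ge\;\xi\|d\|^2-\nabla\tilde f(y)^Td\;\ge\;\xi\|d\|^2-v^T\hat h .$$

Convexity of $\tilde h_j$ and feasibility of $y$ give

$$-\nabla h_j(x)^Td\;\ge\;\tilde h_j(x)-\tilde h_j(y)\;\ge\;h_j(x).$$

Using (4) and $p\ge0$, we obtain

$$D_r\;\ge\;\xi\|d\|^2+(p-v-w)^T\hat h\;=\;\xi\|d\|^2+(r\hat h-2w)^T\hat h .$$

This is the first inequality. The second follows from $\|r\hat h-w\|^2\ge0$. $\square$

In particular the algorithm is well defined. If $d^k\ne0$, then (5) shows that the loop in Step 3 ends. Then $D^k>0$, so the step size in Step 4 exists. We can now prove the main theorem.

*Theorem 3.5.* Assume (A1), (A2) and (B). Then SCP either stops at a stationary point of (1), or produces an infinite sequence $(x^k,u^k)$. In the second case $d^k\to0$, the sequence has an accumulation point, and every accumulation point is a stationary pair of (1).

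*Proof.* Termination is covered by Lemma 3.3. Otherwise no $x^k$ is stationary, so the bound in (B) holds for all $k$. By (5), Step 3 does not increase $r$ once $r\ge\max\{r_0,2\alpha/\underline\xi\}$. Thus $r$ is eventually constant. From then on $\Phi_r$ decreases by at least $c\sigma^kD^k$ in iteration $k$. Since $\Phi_r$ is bounded on $K$, we get $\sigma^kD^k\to0$.

Fix $\gamma>0$. The gradient $\nabla\Phi_r$ is uniformly continuous on $K$, and the $s^k$ are bounded. So there is a $\tau\in(0,1]$ such that, for all large $k$ and all $t\in[0,\tau]$,

$$\Phi_r\big((x^k,u^k)+ts^k\big)\le\Phi_r(x^k,u^k)-tD^k+t(1-c)\gamma .$$

If $D^k\ge\gamma$, every such $t$ passes the test in Step 4, and hence $\sigma^kD^k\ge\psi\tau\gamma$. This can happen only finitely often. Therefore $D^k\to0$.

Step 3 ensures $D^k\ge\underline\xi\|d^k\|^2/8$, so $d^k\to0$, and (B) gives $w^k\to0$. Accumulation points exist because $K$ is compact. If $(x^k,u^k)\to(x^*,u^*)$ along a subsequence, then also $v^k\to u^*$ along it. By Lemma 3.3, $(x^*,u^*)$ is a stationary pair. $\square$

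*Remark.* On termination, the multiplier that belongs to $x^k$ is $v^k$. It need not be $u^k$, since $x^0$ may be stationary while $u^0$ is arbitrary.

This completes the proof of Zillober's Theorem 3.11. Without (B), his Theorem 3.12 provides at least one stationary accumulation point of $(x^k)$. We close this section by showing that all of them are stationary. Summing the jumps of the merit function over geometrically growing penalties follows Gill *et al.* (1992). The trapping argument at the end is familiar from trust-region theory (see Conn *et al.* 2000).

*Theorem 3.6.* Assume (A1) and (A2). Then SCP either stops at a stationary point of (1), or $(x^k)$ has accumulation points and all of them are stationary points of (1).

*Proof.* Let the sequence be infinite. Minimizing componentwise shows that

$$\Phi_r(x,u)=f(x)+\min_{\theta\ge h(x)}\Big(u^T\theta+\frac r2\|\theta\|^2\Big),$$

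with the minimum attained at $\theta=\hat h$. If Step 3 rejects a value $r\ge r_0$, then (5) gives $r\|\hat h\|^2\le2\hat h^Tw^k$, so $\|\hat h\|\le2\|w^k\|/r$. Using this $\hat h$ as a trial point for $\Phi_{10r}$, we obtain

$$\Phi_{10r}(x^k,u^k)-\Phi_r(x^k,u^k)\le\frac{9r}2\|\hat h\|^2\le\frac{18\,m\,u_{\max}^2}{r}.$$

The rejected values of $r$ form a geometric progression, and only finitely many are below $r_0$. So the total increase of the merit function caused by Step 3 is finite. The merit values are bounded below, because $\Phi_r\ge\min_Xf-mu_{\max}^2/(2r)$ on $K$ and $r$ never decreases. Hence the total decrease in Step 4 is finite too, and $\sum_k\sigma^kD^k<\infty$. Since $D^k\ge\underline\xi\|d^k\|^2/8$ and $x^{k+1}-x^k=\sigma^kd^k$, it follows that

$$\sum_k\|d^k\|\,\|x^{k+1}-x^k\|<\infty. \tag{6}$$

Accumulation points exist because $X$ is compact. Suppose that one of them, $x^*$, is not stationary. By Lemmas 3.2 and 3.3, there is a $\gamma>0$ such that $\|d^k\|\ge\gamma$ for all large $k$ with $\|x^k-x^*\|\le\gamma$. Choose such a large index $k_0$ for which $\|x^{k_0}-x^*\|\le\gamma/2$ and the tail of (6) from $k_0$ on is at most $\gamma^2/2$.

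If $x^{k_0},\dots,x^l$ all lie within $\gamma$ of $x^*$, then $\sum_{k=k_0}^l\|x^{k+1}-x^k\|\le\gamma/2$, so $x^{l+1}$ does too. By induction, $\|d^k\|\ge\gamma$ for all $k\ge k_0$. As $(w^k)$ is bounded and no $d^k$ vanishes, (B) holds. Theorem 3.5 now gives $d^k\to0$, a contradiction. $\square$

## 4 Conclusion

Under (A1), (A2) and (B), global convergence of SCP follows from inequality (5), compactness and the usual Armijo argument. The proof needs no case distinction by feasibility, no identification of active constraints, no higher-order expansion and no continuity of the subproblem solution.

Condition (B) is not needed for stationarity of the primal accumulation points. We use it to show that the limits of $u^k$ are the corresponding multipliers, and we do not claim this in its absence.
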